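\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Pen}{\mathrm{Pen}}

\title{A Short Proof for Optimistic Online Convex Optimization\\
with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Online Convex Optimization (OCO) with adversarial constraints and
predictions. Lekeufack and Jordan showed that an exponential penalty turns an
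optimistic OCO algorithm into one with $O(\sqrt{\cE_T(f)})$ regret and
$O(\sqrt{\cE_T(g^+)}\log T)$ cumulative constraint violation, where $\cE_T$
denotes cumulative prediction error. We derive their theorem from one integral
and one triangle inequality, for the same algorithm, under the same hypotheses,
and with slightly smaller constants. The proof observes that the penalty paid by
the learner is a Riemann sum of the exponential. This replaces the Lyapunov
decomposition lemma and its remainder term. As a supplement, when a bound on the
error of a single round is known, we replace their doubling trick by an explicit
multiplier rule. It needs no knowledge of $\cE_T(g^+)$ and has violation
$O(\sqrt{\cE_T(g^+)\log T}+\log T)$.
\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner picks a point $x_t$
and only then sees a convex loss $f_t$ and a convex constraint $g_t$. She is
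judged by her \emph{regret} against points that satisfy all the constraints, and
by her \emph{cumulative constraint violation} (CCV).
\citet{sinha} obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV by running
an adaptive algorithm on $f_t+w_t\max\{g_t,0\}$, with a multiplier $w_t$ that is
exponential in the violation.

\citet{lj} extended the method to a learner who can predict gradients, replacing
the $T$ under each square root by a prediction error. The prediction of the
penalized loss must be formed before $x_t$ is played, so their multiplier lags
one round behind the violation. Their proof establishes a decomposition lemma for
a general Lyapunov function. The lag leaves a remainder in that lemma, which they
estimate separately.

The main contribution of this paper is the following: \emph{we give a direct
proof of the main theorem of \citet{lj}, at full strength, in which the lag only
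shifts the argument of an integrand.} In detail:
\begin{enumerate}
\item The entire argument is Lemma~\ref{lem:pen} and the proof of
Theorem~\ref{thm:main}. It invokes no outside result. Its explicit bounds are no
larger than those in the original proof.
\item With $n$ constraints, the same argument avoids the factor $\sqrt{n+1}$ in
the original bounds.
\item The theorem tunes a parameter using the final prediction error.
Theorem~\ref{thm:free} removes this tuning without restarts and improves the
logarithmic factor. It uses a different multiplier and slightly stronger
hypotheses, and the main proof does not depend on it.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes
the setting. The short proof is in Section~\ref{sec:meta}, and the supplementary
result is in Section~\ref{sec:free}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
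\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Reference} & \textbf{Treatment of the lag} & \textbf{Regret} &
\textbf{Violation}\\ \hline
\citet{sinha} & No lag & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\ \hline
\citet{yu} & Regularized drift & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\ \hline
\citet{aggarwal} & Regularized drift & $O(\sqrt T)$ & $O(\sqrt{T\log T})$\\ \hline
\citet{lj} & Drift and remainder & $O(\sqrt{\cE_T(f)})$ &
$O(\sqrt{\cE_T(g^+)}\log T)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & Shifted integral & $O(\sqrt{\cE_T(f)})$ &
$O(\sqrt{\cE_T(g^+)}\log T)$\\ \hline
\textbf{Theorem~\ref{thm:free}} & Exact identity & $O(\sqrt{\cE_T(f)})$ &
$O(\sqrt{\cE_T(g^+)\log T})$\\ \hline
\end{tabular}
\caption{Analyses of penalty methods for COCO. Additive terms, $O(1)$ in the
regret and $O(\log T)$ in the violation, are omitted. The third row is the result
of \citet{aggarwal} applied to $\max\{g_t,0\}$ with exact feedback.}
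\label{tab:prev}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Unconstrained and Optimistic OCO}
Online gradient descent has $O(\sqrt T)$ regret \citep{zinkevich}.
\citet{chiang} and \citet{rakhlin} replaced $T$ by the gradient variation and by
the error of general predictions, respectively. Algorithms of this kind are the
black box in the theorem we prove.

\paragraph{Constrained OCO}
\citet{sinha} introduced the exponential multiplier in COCO, building on the
drift-plus-penalty method of \citet{neely}. We keep their overall plan: the
penalty absorbs the extra regret caused by the multiplier, and a trivial lower
bound on the regret then limits the violation. With no lag, our
Lemma~\ref{lem:pen} would be the integrated form of their drift inequality.
\citet{yu} and \citet{aggarwal} use lagged multipliers without predictions. They
control the drift by subtracting a regularizer from the queue, an idea we borrow
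in Section~\ref{sec:free}. The principle that a slowly changing weight can be
used one round late, at the price of a constant factor, is standard for
multiplicative weights. To our recollection, \citet{sarkar} use it for bandits
with knapsacks.

\paragraph{Optimistic COCO}
The theorem treated here is stated in Section~4 of \citet{lj} and proved in their
Appendix~A. \citet{abdullaha,abdullahb} extend it to problems with memory. The
later of these papers still goes through a decomposition lemma with an additive
term for the lag, and learns $\cE_T(g^+)$ by doubling. We know of no earlier
proof of the theorem that is simpler than the original. That proof is already
elementary, and our gain lies in the steps removed, which
Remark~\ref{rem:compare} lists. See also Table~\ref{tab:prev}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}

Fix a horizon $T$, an action set $\cX_0\subseteq\mathbb R^d$, and a norm with
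dual $\|\cdot\|_\star$. In round $t$ the learner plays $x_t\in\cX_0$ and then
receives $f_t,g_t:\cX_0\to\mathbb R$. Write $g_t^+:=\max\{g_t,0\}$ and
$\cX:=\{x\in\cX_0: g_t(x)\le0\text{ for all }t\in[T]\}$, and define
\[
\Reg_t(u):=\sum_{\tau=1}^t\bigl(f_\tau(x_\tau)-f_\tau(u)\bigr),\qquad
\CCV_t:=\sum_{\tau=1}^t g_\tau^+(x_\tau).
\]
Before playing $x_t$, the learner holds predictions $\hat f_t$ of $f_t$ and
$\hat g_t$ of $g_t^+$. For any sequence $h$ with predictions $\hat h$, the
prediction errors are
\[
\varepsilon_t(h):=\|\nabla h_t(x_t)-\nabla\hat h_t(x_t)\|_\star^2,\qquad
\cE_t(h):=\sum_{\tau=1}^t\varepsilon_\tau(h).
\]
Here $\nabla g_t^+$ is a chosen subgradient, and $\nabla(f_t+wg_t^+)$ means
$\nabla f_t+w\nabla g_t^+$. All statements below concern a single run, so the
adversary may be adaptive.

\subsection{Assumptions}

We use the following assumptions of \citet{lj}.

\begin{assumption}[Convexity]\label{ass:convex}
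The set $\cX_0$ is compact and convex, and all $f_t$ and $g_t$ are convex and
differentiable.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bounded}
For every $t$, $|f_t|\le F$ and $|g_t|\le G$ on $\cX_0$.
\end{assumption}

\begin{assumption}[Feasibility]\label{ass:feasible}
$\cX\ne\emptyset$.
\end{assumption}

\section{Meta-Algorithm for Optimistic COCO}\label{sec:meta}

\begin{algorithm}[h]
\caption{The meta-algorithm of \citet{lj}}\label{alg:meta}
\begin{algorithmic}[1]
\Require $x_1\in\cX_0$, a rule for the multipliers $w_t\ge0$, an optimistic OCO
algorithm $\cA$.
\For{$t=1,\dots,T$}
\State Play $x_t$, observe $f_t$ and $g_t$, and set $\cL_t:=f_t+w_tg_t^+$.
\State Compute $w_{t+1}$ and set $\hat\cL_{t+1}:=\hat f_{t+1}+w_{t+1}\hat g_{t+1}$.
\State Pass the loss $\cL_t$ and the prediction $\hat\cL_{t+1}$ to $\cA$, which
returns $x_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

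\citet{lj} run Algorithm~\ref{alg:meta} with a parameter $\lambda>0$ and
\begin{equation}\label{eq:rule}
w_t:=\lambda e^{\lambda Q_t},\qquad Q_1:=0,\qquad
Q_{t+1}:=Q_t+g_t^+(x_t)=\CCV_t .
\end{equation}
In their notation, $w_t=\Phi'(Q_t)$ with $\Phi(Q)=e^{\lambda Q}-1$. We work
directly with the penalty that the learner has paid,
\[
\Pen_t:=\sum_{\tau=1}^t w_\tau\, g_\tau^+(x_\tau).
\]

\begin{lemma}[Accumulated penalty]\label{lem:pen}
Under Assumption~\ref{ass:bounded}, the multipliers \eqref{eq:rule} satisfy
\[
\Pen_t\ge(1-\lambda G)\,e^{\lambda Q_{t+1}}-1 .
\]
\end{lemma}

\begin{proof}
The interval $[Q_\tau,Q_{\tau+1}]$ has length at most $G$, so $Q_\tau\ge q-G$ for
each of its points $q$. Hence
\[
\Pen_t=\sum_{\tau=1}^t\lambda e^{\lambda Q_\tau}(Q_{\tau+1}-Q_\tau)
\ge\int_0^{Q_{t+1}}\lambda e^{\lambda(q-G)}\,dq
=e^{-\lambda G}e^{\lambda Q_{t+1}}-e^{-\lambda G},
\]
and $1-\lambda G\le e^{-\lambda G}\le1$.
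\end{proof}

The theorem is a reduction, so the guarantee of $\cA$ is one of its hypotheses.

\begin{assumption}[Regret of the base algorithm]\label{ass:base}
There are a constant $C\ge0$ and a sublinear functional $\psi\ge0$ such that, on
every input admissible for $\cA$, for all $t\in[T]$ and $u\in\cX_0$,
\begin{equation}\label{eq:base}
\sum_{\tau=1}^t\bigl(\cL_\tau(x_\tau)-\cL_\tau(u)\bigr)
\le C\Bigl(\sqrt{\cE_t(\cL)}+\psi_t(\cL)\Bigr).
\end{equation}
Sublinearity means that for non-decreasing multipliers $w_\tau\ge0$,
\begin{equation}\label{eq:psi}
\psi_t(\cL)\le\psi_t(f)+\psi_T(g^+)\max_{\tau\le t}w_\tau .
\end{equation}
\end{assumption}

\citet{lj} do not define the word ``sublinear''. Their Appendix~A uses it in the
form $\psi_t(\cL)\le\psi_t(f)+w_t\psi_t(g^+)$, tacitly with
$0\le\psi_t\le\psi_T$, and these imply \eqref{eq:psi}. In their example,
$\psi_t(h)$ is the largest Lipschitz constant among
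$\nabla\hat h_1,\dots,\nabla\hat h_t$. This satisfies \eqref{eq:psi} for all
non-negative multipliers. We abbreviate
\[
a_t:=C\Bigl(\sqrt{\cE_t(f)}+\psi_t(f)\Bigr),\qquad
b:=C\Bigl(\sqrt{\cE_T(g^+)}+\psi_T(g^+)\Bigr).
\]

\begin{theorem}[Regret and CCV guarantees; \citealp{lj}]\label{thm:main}
Suppose that:
\begin{enumerate}[label=\alph*.]
\item The functions $\cL_t$ and $\hat\cL_t$ are admissible inputs for $\cA$.
\item Assumptions~\ref{ass:convex}, \ref{ass:bounded} and~\ref{ass:feasible} hold.
\item Assumption~\ref{ass:base} holds.
\item The multipliers are \eqref{eq:rule}, with
$\lambda=\bigl(2C(\sqrt{2\cE_T(g^+)}+\psi_T(g^+))+2G\bigr)^{-1}$.
\end{enumerate}
Then, for all $u\in\cX$ and $t\in[T]$, Algorithm~\ref{alg:meta} satisfies
\begin{align}
\Reg_t(u)&\le a_t+\tfrac12=O\Bigl(\sqrt{\cE_t(f)}\Bigr),\label{eq:reg}\\
\CCV_T&\le\lambda^{-1}\log(2a_T+4FT+2)
=O\Bigl(\sqrt{\cE_T(g^+)}\,\log T\Bigr).\label{eq:ccv}
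\end{align}
\end{theorem}

\begin{proof}
Since $g_\tau^+(u)=0$, the left side of \eqref{eq:base} equals
$\Reg_t(u)+\Pen_t$. On the right side, use \eqref{eq:psi} and the triangle
inequality for the norm $(\sum_{\tau\le t}\|\cdot\|_\star^2)^{1/2}$:
\begin{equation}\label{eq:triangle}
\Reg_t(u)+\Pen_t\le a_t
+C\Bigl(\sum_{\tau=1}^t w_\tau^2\,\varepsilon_\tau(g^+)\Bigr)^{1/2}
+C\psi_T(g^+)\max_{\tau\le t}w_\tau .
\end{equation}
Let $Z:=e^{\lambda Q_{t+1}}$. Each $w_\tau$ here is at most $\lambda Z$, so the
right side is at most $a_t+\lambda bZ$. By Lemma~\ref{lem:pen} and
$\lambda(b+G)\le\frac12$,
\[
\Reg_t(u)\le a_t+\lambda bZ-(1-\lambda G)Z+1\le a_t+1-Z/2 .
\]
Now $Z\ge1$ gives \eqref{eq:reg}, and $\Reg_T(u)\ge-2FT$ gives \eqref{eq:ccv}.
\end{proof}

\begin{remark}[Comparison with the original]\label{rem:compare}
The $O(\cdot)$ forms are meant as in \citet{lj}. They suppress $C$, $F$, $G$, the
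$\psi$ terms and additive constants, and they take $a_T$ to be at most polynomial
in $T$. Nothing depends on this convention: the original proof ends with the
explicit bounds in \eqref{eq:reg} and \eqref{eq:ccv}, but with $\sqrt{2\cE_t(f)}$
in place of $\sqrt{\cE_t(f)}$ and $1$ in place of $\frac12$.

That proof bounds the drift of $\Phi$ by convexity, which produces the multiplier
$\Phi'(Q_{\tau+1})$ of the wrong round. It exchanges this for $\Phi'(Q_\tau)$ and
sums, obtaining a decomposition lemma with remainder
$S_t=\sum_{\tau\le t}g_\tau^+(x_\tau)(\Phi'(Q_{\tau+1})-\Phi'(Q_\tau))$. A second
telescoping sum then bounds $S_t$. The one display in the proof of
Lemma~\ref{lem:pen} replaces all three steps. The original also splits the
squared error in each round and then splits the square root of the sum. The
triangle inequality replaces both steps and loses no constant.
\end{remark}

\begin{remark}[Several constraints]
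Given $n$ constraints $g_{t,k}$, keep a queue $Q_{t,k}$ for each. Use the
multipliers $\frac1n\lambda_ke^{\lambda_kQ_{t,k}}$ with
$\lambda_k=(2b_k+2G)^{-1}$, where $b_k$ is $b$ for the $k$th constraint. If
\eqref{eq:psi} holds with one term per constraint, the same proof gives
\[
\Reg_t(u)\le a_t+1-\frac1{2n}\sum_{k=1}^n e^{\lambda_kQ_{t+1,k}} .
\]
So \eqref{eq:reg} is unchanged, and the $k$th violation is at most
$\lambda_k^{-1}\log\bigl(n(2a_T+4FT+2)\bigr)$. The corresponding bounds of
\citet{lj} both carry a factor $\sqrt{n+1}$.
\end{remark}

\section{Guarantees without the doubling trick}\label{sec:free}

Hypothesis~d involves $\cE_T(g^+)$, which is known only at the end of the run.
\citet[Appendix~B]{lj} therefore restart the algorithm with doubling guesses, at
the cost of another logarithm. The proof above suggests an alternative.
Inequality~\eqref{eq:triangle} does not depend on the rule \eqref{eq:rule}, and
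Lemma~\ref{lem:pen} says that the multiplier is a small fraction of the penalty
already paid. We can make this true by definition.

Let $v_t:=g_t^+(x_t)$, $s_t:=C^2\varepsilon_t(g^+)$ and $\ell:=1+\log T$. Given
$H>0$, start from $W_1:=1$ and set
\begin{equation}\label{eq:free}
\lambda_t:=\Bigl(16H^2+\frac1\ell\sum_{\tau<t}s_\tau\Bigr)^{-1/2},\quad
w_t:=\lambda_tW_t,\quad
W_{t+1}:=W_t\bigl(1+\lambda_tv_t-4\lambda_t^2s_t\bigr)+\frac1T .
\end{equation}
Thus $W_t$ is an account that collects the penalties and is charged for
prediction errors. The ingredients are known. Staking a fraction of one's wealth
is coin betting \citep{orabona}, the second-order charge resembles that of
\citet{steinhardt}, and the floor $1/T$ is in the spirit of fixed share
\citep{herbster}. In COCO, \citet{yu} and \citet{aggarwal} lower the queue to
offset the regret that the multiplier causes.

\begin{theorem}[Guarantees for unknown prediction error]\label{thm:free}
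Suppose that:
\begin{enumerate}[label=\alph*.]
\item Hypotheses a--c of Theorem~\ref{thm:main} hold, with \eqref{eq:psi} valid
for all non-negative multipliers.
\item The numbers $G$, $C\psi_T(g^+)$ and $\max_tC\sqrt{\varepsilon_t(g^+)}$ are
at most $H$.
\item The multipliers are \eqref{eq:free}.
\end{enumerate}
Let $\Lambda:=\log\bigl(4T(a_T+2FT+2)\bigr)$. Then, for all $u\in\cX$ and
$t\in[T]$, Algorithm~\ref{alg:meta} satisfies
\begin{align*}
\Reg_t(u)&\le a_t+\tfrac32,\\
\CCV_T&\le\frac43\Bigl(4H\Lambda
+C\Bigl(\frac{\Lambda}{\sqrt\ell}+10\sqrt\ell\Bigr)\sqrt{\cE_T(g^+)}\Bigr)
=O\Bigl(\sqrt{\cE_T(g^+)\log T}+\log T\Bigr).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:free}. Since the account stays positive, the
last two terms of \eqref{eq:triangle} sum to at most $\frac34(2+\Pen_t)$. This
bounds both the regret and $W_t$, and taking logarithms bounds the violation.

When $\cE_T(g^+)=O(T)$, the violation is $O(\sqrt{T\log T})$. This worst-case rate
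already follows from \citet[Theorem~4.1]{aggarwal}, applied to $g_t^+$ with exact
feedback. We are not aware of an earlier prediction-dependent version.

\section{Conclusion}

The guarantee of \citet{lj} follows from two facts. The surrogate regret is the
true regret plus the penalty paid, and the penalty is a Riemann sum large enough
to cover the cost of the multiplier. Building the second fact into the algorithm
removes the doubling trick. We leave open whether the factor $\sqrt{\log T}$ in
Theorem~\ref{thm:free} is necessary, and whether the same bound is attainable
without knowing $H$.

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
Inequality~\eqref{eq:triangle} holds, because its derivation used only
$g_\tau^+(u)=0$, \eqref{eq:base} and \eqref{eq:psi}. Since
$\lambda_t\le1/(4H)$, the numbers $p_t:=\lambda_tv_t$ and
$r_t:=4\lambda_t^2s_t$ lie in $[0,\frac14]$. In particular, $W_t\ge1/T$ for all
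$t\le T+1$.

\emph{Regret.} Let $M_t:=2+\Pen_t$, which is non-decreasing in $t$. Summing the
increments of $W$ in \eqref{eq:free} gives
\[
W_{t+1}+\sum_{\tau=1}^t r_\tau W_\tau=1+\frac tT+\Pen_t\le M_t .
\]
Hence $\sum_{\tau\le t}r_\tau W_\tau\le M_t$, and $W_\tau\le M_t$ for all
$\tau\le t+1$. It follows that
\[
\sum_{\tau=1}^t w_\tau^2s_\tau=\frac14\sum_{\tau=1}^t r_\tau W_\tau^2
\le\frac{M_t^2}4,
\qquad H\max_{\tau\le t}w_\tau\le\frac{M_t}4 .
\]
So \eqref{eq:triangle} yields $\Reg_t(u)+M_t-2\le a_t+\frac34M_t$, that is,
\[
\Reg_t(u)\le a_t+2-M_t/4 .
\]
The regret bound follows from $M_t\ge2$. From $\Reg_T(u)\ge-2FT$ we also get
$M_T\le4(a_T+2FT+2)$. Therefore $y_t:=\log(TW_t)$ lies in $[0,\Lambda]$ for all
$t\le T+1$.

\emph{Violation.} For $|z|\le\frac14$ we have
$\log(1+z)\ge z-z^2\ge z-|z|/4$. Thus
\[
y_{t+1}-y_t\ge\log(1+p_t-r_t)\ge\tfrac34p_t-\tfrac54r_t
=\lambda_t\bigl(\tfrac34v_t-5\lambda_ts_t\bigr).
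\]
Divide by $\lambda_t$ and sum by parts. Since $y_t\ge0$ and $1/\lambda_t$ is
non-decreasing,
\begin{equation}\label{eq:parts}
\frac34\CCV_T-5\sum_{t=1}^T\lambda_ts_t
\le\frac{y_{T+1}}{\lambda_T}-\frac{y_1}{\lambda_1}
-\sum_{t=2}^Ty_t\Bigl(\frac1{\lambda_t}-\frac1{\lambda_{t-1}}\Bigr)
\le\frac{\Lambda}{\lambda_T}.
\end{equation}
Put $\sigma_t:=\sum_{\tau\le t}s_\tau=C^2\cE_t(g^+)$. By \eqref{eq:free},
$1/\lambda_T\le4H+\sqrt{\sigma_T/\ell}$. Since $s_t\le H^2$ and $\ell\ge1$, we
also have $\lambda_t^{-2}\ge\sigma_t/\ell$, so
\[
\lambda_ts_t
=\lambda_t(\sqrt{\sigma_t}+\sqrt{\sigma_{t-1}})(\sqrt{\sigma_t}-\sqrt{\sigma_{t-1}})
\le2\sqrt\ell\,(\sqrt{\sigma_t}-\sqrt{\sigma_{t-1}}).
\]
Hence $\sum_t\lambda_ts_t\le2\sqrt{\ell\sigma_T}$. Substituting these two
estimates into \eqref{eq:parts} gives the stated bound on $\CCV_T$.
\end{proof}

\end{document}
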